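# WHAT DOES A FALLBACK GUARANTEE COST IN NON-ADAPTIVE GROUP TESTING?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study noiseless non-adaptive group testing when one design must serve more than one number of defectives. Suppose that a fraction $1-\alpha_1$ of the defectives must be found when there are $k$ of them among $p$ items, and a fraction $1-\alpha_2$ when there are $\kappa k$. We take a fixed integer $\kappa\ge2$, fixed $0<\alpha_1\le\alpha_2<1$, $k\to\infty$ with $k=o(p)$, and a list size $L\ge\kappa k$ with $\log\frac Lk=o(\log\frac pk)$. We show that the optimal number of tests is then asymptotically $\big(1-\alpha_1+(\kappa-1)(1-\alpha_2)\big)k\log_2\frac pk$. The converse holds for all non-adaptive designs, and rests on an entropy inequality for unions of random sets. We also bound the list decoding performance of a design summed over the number of defectives, and show that the constant $\pi^2/6$ in this bound is attained by suitable long lists.

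**Keywords:** Group testing, partial recovery, list decoding, unknown number of defectives, entropy inequalities

## 1. INTRODUCTION

In group testing, pooled tests are used to locate a few defective items in a large population [1]. A non-adaptive design is tuned to an anticipated number of defectives, and the true number may turn out to be larger. One would then like to fall back on a weaker guarantee, such as finding some of the defectives or confining them to a longer list. This paper asks how many tests such a guarantee costs.

A design consists of pools $T_1,\dots,T_n\subseteq\{1,\dots,p\}$, chosen in advance and possibly at random. A defective set $S$ produces the vector $Y(S)\in\{0,1\}^n$ with entries $\mathbb 1\{S\cap T_t\ne\emptyset\}$. When there are $k$ defectives, $S$ is uniform among the sets of that size. The decoder sees the design, the outcomes and $k$, and returns a list $\mathcal L_k$ of a prescribed size $L$. We use the error probability of Scarlett and Cevher [2], together with the expected fraction recovered:

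$$P_{\rm e}^{(k)}(L,\alpha):=\mathbb P\big[|\mathcal L_k\cap S|<(1-\alpha)k\big],\qquad \gamma_k:=\frac{\mathbb E|\mathcal L_k\cap S|}{k}. \tag{1}$$

Note that $P_{\rm e}^{(k)}(L,\alpha)\to0$ implies $\gamma_k\ge1-\alpha-o(1)$.

Throughout, $\log$ is the natural logarithm, $h$ is the binary entropy function in nats, $\vee$ is the entrywise OR, and $x_+=\max\{x,0\}$.

### 1.1. Previous Work

For a single value of $k$, and $k\le L=o(p)$, it was proved in [2] that

$$n\ge(1-\alpha)\Big(k\log_2\frac pL\Big)(1-o(1)) \tag{2}$$

tests are necessary. Truong, Aldridge and Scarlett [3] matched this for $L=k\to\infty$, building on [4]. They also asked for designs that degrade gracefully as the number of tests falls. One-sided criteria were treated in [5]. In these works $k$ is known, at least to first order.

When nothing is known about $k$, the problem of finding $r$ defectives was studied by Bshouty and Haddad-Zaknoon [6]. Bshouty [7] recently showed that its randomized non-adaptive complexity is $\Theta(r\log^2\frac pr)$, by proving that a test supplies only $O(1)$ bits over all scales of $k$. This is the closest work to ours. Since it gives the order of growth, it leaves open whether (2) can be met at both $k$ and $2k$.

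Related layered guarantees have been studied for erasure coding [8] and random access [9].

### 1.2. Contributions

Our main result is the asymptotically optimal number of tests for partial recovery with short lists at two sizes $k$ and $\kappa k$, for every fixed integer $\kappa\ge2$. For example: *finding nearly all of $k$ defectives takes about $k\log_2\frac pk$ tests, and so does finding half of $2k$ defectives, but a non-adaptive design that can do both takes about $\frac32k\log_2\frac pk$.*

Our second result concerns a whole range of sizes. It is a version of the principle in [7] for lists of any length, with the best possible constant.

## 2. MAIN RESULTS

We give two converse bounds, followed by designs that match them. All proofs are in Section 3.

### 2.1. Negative Results

**Theorem 1.** *Fix an integer $\kappa\ge2$. Suppose that $k=o(p)$, $L\ge\kappa k$ and $\log\frac Lk=o(\log\frac pk)$. Then any non-adaptive design with lists of size $L$ satisfies*

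$$n\ge\big(\gamma_k+(\kappa-1)\gamma_{\kappa k}-o(1)\big)\,k\log_2\frac pk. \tag{3}$$

Applying (2) at each size gives the coefficient $\max\{1-\alpha_1,\kappa(1-\alpha_2)\}$. Theorem 1 raises this by a factor of up to $2-\frac1\kappa$.

Non-adaptivity is essential. An adaptive algorithm finds $k$ defectives with $k\log_2\frac pk+3k$ tests whenever at least $k$ are present [6, Thm. 1]. Nor can (3) be made a strong converse, since a design may toss a coin to decide which size to serve.

The next bound is non-asymptotic and allows the list size to vary freely with $k$.

**Theorem 2.** *For any non-adaptive design, any $K\le p/2$, and any list sizes $L_1,\dots,L_K\in\{1,\dots,p\}$,*

$$\sum_{k=1}^K\gamma_k\log\frac p{L_k}\le\frac{\pi^2}{6}\,n+K\log4. \tag{4}$$

### 2.2. Positive Results

**Theorem 3.** *Under the assumptions of Theorem 1, let $k\to\infty$, and fix $0<\alpha_1\le\alpha_2<1$. There is a non-adaptive design with $P_{\rm e}^{(k)}(L,\alpha_1)\to0$, $P_{\rm e}^{(\kappa k)}(L,\alpha_2)\to0$, and*

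$$n=\big(1-\alpha_1+(\kappa-1)(1-\alpha_2)+o(1)\big)\,k\log_2\frac pk. \tag{5}$$

By Theorem 1, the coefficient in (5) is optimal. The design tests two classes of items separately, with one class prepared for the larger size. Thus nothing is gained at first order by letting the classes share tests, by irregular column weights, or by any other structure.

**Theorem 4.** *Let $L_k=\lfloor pe^{-M/k}\rfloor$ for $k_0\le k\le k_1$, where $k_1/k_0\to\infty$, $M/k_1\to\infty$ and $L_{k_0}\ge2k_1$. There is a non-adaptive design with $\max_{k_0\le k\le k_1}P_{\rm e}^{(k)}(L_k,0)\to0$ and*

$$n=\frac6{\pi^2}\Big(M\log\frac{k_1}{k_0}\Big)(1+o(1)), \tag{6}$$

*and no non-adaptive design achieves this with a smaller constant.*

For these list sizes, (2) asks for about $M/\log2$ tests at every $k$, so the true requirement is larger by an unbounded factor. The assumptions restrict the range to $k_1/k_0=o(\log p)$. They hold, for instance, when $k_0=\sqrt p$, $k_1=k_0\sqrt{\log p}$ and $M=\frac13k_0\log p$.

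## 3. PROOFS

Both converse bounds are linear in the $\gamma_k$, so in proving them we may take the design and decoders to be deterministic. We write

$$\mathrm{TC}(Z_1,\dots,Z_\kappa)=\sum_aH(Z_a)-H(Z_1,\dots,Z_\kappa)$$

for the total correlation. It does not increase when a function is applied to each $Z_a$. We also use the decreasing function

$$g(z):=\frac{h(z)}z,\qquad g'(z)=\frac{\log(1-z)}{z^2}. \tag{7}$$

### 3.1. Proof of Theorem 1

The theorem follows from an inequality that makes no reference to group testing.

**Proposition 1.** *Fix an integer $\kappa\ge2$. Let $Y_1,\dots,Y_\kappa$ be i.i.d. random vectors in $\{0,1\}^n$, and let $Y=Y_1\vee\dots\vee Y_\kappa$. Let $G=(G_1,\dots,G_\kappa)$ be finite-valued random variables such that the pairs $Z_a=(Y_a,G_a)$ have total correlation $o(n)$. Then*

$$I(G;Y)+\frac1\kappa\sum_aH(Y_a|G_a)\le n\log2+o(n). \tag{8}$$

Put $\ell=\log\frac pk$. Draw independent uniform $k$-sets $S_1,\dots,S_\kappa$. Complete their union to a set $S$ of size $\kappa k$ by adding a uniformly random set $S_0$ of new items. Then $S$ is uniform, and $\mathbb E|S_0|\le\binom\kappa2k^2/p=o(k)$.

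Let $Y_a=Y(S_a)$, and let $G_a$ be the part of $S_a$ that appears in the list $\mathcal L_{\kappa k}$ computed from $Y(S)=Y\vee Y(S_0)$. By symmetry, $\mathbb E|G_a|=\gamma_{\kappa k}k$.

A random subset of an $N$-set with expected size $\beta k$ has entropy at most

$$Nh(\beta k/N)\le\beta k\log\frac Nk+k. \tag{9}$$

Since $H(S_a)\ge k\ell$, applying (9) to each $S_a\setminus G_a$ gives $H(G)\ge\kappa\gamma_{\kappa k}k\ell-\kappa k$. Given $Y$ and $S_0$, each $G_a$ lies in a known set of size $L$, so $H(G|Y)=o(k\ell)$. Therefore

$$I(G;Y)\ge\big(\kappa\gamma_{\kappa k}-o(1)\big)k\ell. \tag{10}$$

Next, apply (9) to the parts of $S_a$ inside and outside the list $\mathcal L_k$ computed from $Y_a$. This gives $H(S_a|Y_a)\le(1-\gamma_k+o(1))k\ell$, and so $H(Y_a)\ge(\gamma_k-o(1))k\ell$. Hence

$$H(Y_a|G_a)\ge H(Y_a)-H(G_a)\ge\big(\gamma_k-\gamma_{\kappa k}-o(1)\big)k\ell. \tag{11}$$

The $S_a$ are independent, so

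$$\mathrm{TC}(Z_1,\dots,Z_\kappa)\le\sum_aH(G_a|S_a)\le\kappa k\log2.$$

After adding $o(k\ell)$ empty tests we may assume $n\ge k\sqrt\ell$, which makes this $o(n)$. Substituting (10) and (11) into (8) yields (3). ∎

### 3.2. Proof of Proposition 1

We reduce (8) to the following scalar statement. Let $f\equiv0$ if $\kappa\ge3$, and let

$$f(q)=(2q^2-1)_+-(1-2q)_+\qquad\text{if }\kappa=2.$$

**Lemma 1.** *If $U_1,\dots,U_\kappa\in[0,1]$ are independent with means $q_1,\dots,q_\kappa$, then*

$$\kappa h\Big(\prod_aq_a\Big)-\kappa\,\mathbb Eh\Big(\prod_aU_a\Big)+\sum_a\mathbb Eh(U_a)\le\kappa\log2-f(q_1)f(q_2). \tag{12}$$

The reduction starts from Gilmer's chain rule argument for union-closed families [10]. That argument needs independence, which fails here because whether a defective is recovered may depend on the other defectives. We restore it by conditioning.

Choose $\epsilon=\epsilon_n\to0$ with $\epsilon>0$ and $\mathrm{TC}(Z_1,\dots,Z_\kappa)\le\epsilon^6n$. For bounded random variables indexed by $t$, write $X_t\approx X_t'$ if $\frac1n\sum_t\mathbb E|X_t-X_t'|\to0$. The $t$-th entry of $Y_a$ is $Y_{at}$.

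**Step 1: The chain rule.** Let $U_{at}=\mathbb P[Y_{at}=0\,|\,G_a,Y_{a,<t}]$, so that

$$H(Y_a|G_a)=\sum_t\mathbb Eh(U_{at}). \tag{13}$$

Let $\Pi_t=(G_a,Y_{a,<t})_{a\le\kappa}$. Consider the KL divergence from the law of $(Y_{at})_{a\le\kappa}$ given $\Pi_t$ to the product law with zero-probabilities $U_{at}$. Its expectation, summed over $t$, equals

$$\sum_aH(Y_a|G_a)-H(Y_1,\dots,Y_\kappa|G)\le\mathrm{TC}(Z_1,\dots,Z_\kappa).$$

By Pinsker's inequality, $\mathbb P[\bigvee_aY_{at}=0\,|\,\Pi_t]\approx\prod_aU_{at}$. Since $\Pi_t$ determines $G$ and the first $t-1$ entries of $Y$,

$$H(Y|G)\ge\sum_t\mathbb Eh\Big(\prod_aU_{at}\Big)-o(n). \tag{14}$$

**Step 2: Stabilizing the marginals.** This step is a form of correlation rounding [11]. Choose $R\subseteq\{1,\dots,n\}$ to minimize $\sum_tH(Y_{1t}|Y_{1R})+|R|/\epsilon$. Then $|R|\le\epsilon n$, and adding fewer than $\epsilon^2n$ indices to $R$ lowers the sum by at most $\epsilon n$.

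Expand the entropy of $s=\lceil\epsilon^2n\rceil$ independently and uniformly chosen entries of $Y_a$ by the chain rule. For any random variable $W$, this gives

$$I(Y_a;W|Y_{aR})\ge\frac sn\Big(\sum_tH(Y_{at}|Y_{aR})-\epsilon n\Big)-\frac sn\sum_tH(Y_{at}|Y_{aR},W).$$

Rearranging,

$$\sum_tI(Y_{at};W|Y_{aR})\le\epsilon n+\epsilon^{-2}I(Y_a;W|Y_{aR}). \tag{15}$$

Let $\omega=(Y_{aR})_{a\le\kappa}$ and $q_{at}=\mathbb P[Y_{at}=0\,|\,Y_{aR}]$. For each $t$, the variables $q_{1t},\dots,q_{\kappa t}$ are i.i.d. Since $H(\omega)=o(n)$,

$$H(Y)\le\sum_t\mathbb Eh\Big(\prod_aq_{at}\Big)+o(n). \tag{16}$$

**Step 3: Removing the dependence.** We use the wringing technique of Dueck and Ahlswede [12, 13]. Round $U_{at}$ down to a multiple $\tilde U_{at}$ of $\epsilon$. Start with $\mathcal F=\omega$. While some $t$ has $\mathrm{TC}(\tilde U_{1t},\dots,\tilde U_{\kappa t}|\mathcal F)>\epsilon$, append these $\kappa$ variables to $\mathcal F$.

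If each $W_a$ is a function of $Z_a$, the chain rule gives

$$\mathrm{TC}\big((Z_a)_a\,\big|\,\mathcal F,(W_a)_a\big)\le\mathrm{TC}\big((Z_a)_a\,\big|\,\mathcal F\big)-\mathrm{TC}\big((W_a)_a\,\big|\,\mathcal F\big).$$

This applies to the initial conditioning on $\omega$ and to every later step. The procedure therefore stops within $\epsilon^5n$ steps. At that point $H(\mathcal F|\omega)\le\kappa\epsilon^4n$ and $H(\mathcal F)=o(n)$.

Independence of the $Y_a$ gives $I(Y_a;\mathcal F|Y_{aR})\le H(\mathcal F|\omega)$. By (15) and Pinsker's inequality, $\mathbb P[Y_{at}=0|\mathcal F]\approx q_{at}$.

Also $\sum_tI(Y_{at};\mathcal F|G_a,Y_{a,<t})\le H(\mathcal F)$, so $\mathbb P[Y_{at}=0|\mathcal F,G_a,Y_{a,<t}]\approx U_{at}$. Taking conditional expectations given $\mathcal F$, we obtain

$$\mathbb E[\tilde U_{at}|\mathcal F]\approx q_{at}. \tag{17}$$

**Step 4: Combining the bounds.** Given $\mathcal F$, the law of $(\tilde U_{at})_{a\le\kappa}$ is within expected total variation distance $\sqrt\epsilon$ of the product of its marginals. Apply Lemma 1 to that product. By (13), (14), (16), (17) and the uniform continuity of $h$ and $f$, the left side of (8) is at most

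$$n\log2-\frac1\kappa\sum_t\mathbb E[f(q_{1t})f(q_{2t})]+o(n).$$

Each expectation equals $(\mathbb Ef(q_{1t}))^2\ge0$, which proves (8). ∎

### 3.3. Proof of Lemma 1

By continuity we may assume that every $q_a>0$. Put $\varphi(b)=g(e^{-b})$. By (7),

$$\varphi'(b)=\sum_{j\ge0}\frac{e^{-jb}}{j+1},$$

so $\varphi$ is increasing and concave, and $\varphi'$ is log-convex.

We use two known bounds on $h$. The first is Pinsker's inequality, $h(u)\le\log2-\frac12(1-2u)^2$. The second is Topsøe's inequality [14], $h(u)\log2\le\log u\cdot\log(1-u)$ for $0<u<1$. The latter says that

$$b\varphi'(b)\ge(\log2)\,\varphi(b),\qquad\text{and hence}\qquad\varphi(2b)\ge2^{\log2}\varphi(b). \tag{18}$$

**Step 1: Reduction to two-point laws.** Define $z_a\in[q_a,1]$ by $\mathbb Eh(U_a)=q_ag(z_a)$, and let $Q=\prod_aq_a$. We claim that

$$\mathbb Eh\Big(\prod_aU_a\Big)\ge Q\,g\Big(\prod_az_a\Big). \tag{19}$$

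This is a relative of the inequalities in [15–17]. Equality holds when $U_a\in\{0,z_a\}$, the extremal form that Sawin [15] found for two i.i.d. variables. Our argument is Pratt's comparison of risk aversion [18].

Reweight the law of $U_a$ by $U_a/q_a$, and denote the new expectation by $\mathbb E'$. With $B_a=-\log U_a$ and $b_a=-\log z_a$, we have $\mathbb E'\varphi(B_a)=\varphi(b_a)$. For $x\ge0$, the quantity $\varphi(x+b)$ is a convex function of $\varphi(b)$, because its slope $\varphi'(x+b)/\varphi'(b)$ is nondecreasing in $b$. Jensen's inequality gives $\mathbb E'\varphi(x+B_a)\ge\varphi(x+b_a)$. Replacing the $B_a$ one at a time in $\mathbb E'\varphi(\sum_aB_a)$ proves (19).

It now suffices to bound

$$F:=\kappa h(Q)-\kappa Q\,g\Big(\prod_az_a\Big)+\sum_aq_ag(z_a),\qquad0<q_a\le z_a\le1.$$

Call the index $a$ *flat* if $q_a=z_a$. With the $z$'s and a product $q_aq_{a'}$ held fixed, $F$ is convex in $\log q_a$. So, without decreasing $F$, we can *slide* $(q_a,q_{a'})$ until one of the two indices is flat.

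**Step 2: All indices but the first are flat.** Write $(q,z)=(q_1,z_1)$ and $V=\prod_{a\ge2}q_a$. Then $F=\Phi_\kappa+\sum_{a\ge2}h(q_a)$, where for real $\lambda$ we define

$$\Phi_\lambda=\lambda J+qg(z),\qquad J=h(qV)-qVg(zV)\ge0.$$

Equivalently, $\Phi_\lambda=\lambda h(qV)-q\chi_\lambda(z)$, where

$$\chi_\lambda(z)=\lambda Vg(zV)-g(z),\qquad\chi_\lambda'(z)=\frac1{z^2}\log\frac{(1-zV)^\lambda}{1-z}.$$

We need three facts.

**(A)** Since $g(zV)\ge g(V)$, maximizing over the value of $qV$ gives

$$J\le h(qV)-qh(V)\le C(V):=\log\big(1+e^{-g(V)}\big)\le\log2-\frac{g(V)}2+\frac{g(V)^2}8.$$

Moreover, $J$ is convex and nondecreasing in $V$. Indeed, it is nonnegative, vanishes at $V=0$, and has second derivative $\frac qV\big(\frac1{1-zV}-\frac1{1-qV}\big)\ge0$.

**(B)** *If $(1-V/2)^\lambda\ge\frac12$, then $\Phi_\lambda\le\log2$.* As $J\ge0$, we may assume equality in the hypothesis. Then $(1-zV)^\lambda-(1-z)$ is convex in $z$ and vanishes at $0$ and $\frac12$. Thus $\chi_\lambda$ is nonincreasing up to $\frac12$ and nondecreasing afterwards. Note also that $\lambda h(qV)=h(q)+q\chi_\lambda(q)$.

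If $q\ge\frac12$, then $\chi_\lambda(z)\ge\chi_\lambda(q)$, so $\Phi_\lambda\le h(q)$. Otherwise $\Phi_\lambda\le\lambda h(qV)-q\chi_\lambda(\frac12)$. This bound is concave in $q$, with value $\log2$ and derivative zero at $q=\frac12$.

**(C)** Let $V=1-\delta>\frac12$. Then $\chi_2$ is smallest at $z=(2V-1)/V^2$, where it equals

$$c=-2\delta\log\delta-(1-2\delta)\log(1-2\delta)=2h(V)-\rho(\delta),$$

$$\rho(\delta):=(1-2\delta)\log(1-2\delta)-2(1-\delta)\log(1-\delta)=\sum_{j\ge2}\frac{(2^j-2)\delta^j}{j(j-1)}.$$

Hence $\Phi_2\le2h(qV)-qc\le2C(V)+\rho(\delta)$. The series shows that $\rho(\delta)/\delta^2$ is increasing.

**Step 3: The case $\kappa=2$.** We first show that if index 2 is flat, then

$$F\le2\log2+y_+(2V^2-1)_+,\qquad y:=1-2q. \tag{20}$$

For $V\le2-\sqrt2$ this follows from (B). Otherwise $\delta\le0.415$. Since $1-2qV=\delta+yV$, fact (C) and Pinsker's inequality give

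$$F-2\log2\le-A_0+A_1y-V^2y^2,\qquad A_0=\delta^2-\frac{\rho(\delta)}2,\quad A_1=\frac c2-2\delta V. \tag{21}$$

The ratio $A_0/\delta^2$ is decreasing in $\delta$ and positive at $0.415$. The function $A_1$ is concave, with $A_1(0)=0$ and $A_1(0.415)>0$. So $A_0,A_1\ge0$, which settles $y\le0$.

For $y>0$, the right side of (21) is at most $y(A_1-2V\sqrt{A_0})$. We have $A_1(0.2)<0.156$ and $A_1'(0.2)=\log3-1.2\in(-0.11,0)$. For $\delta\le0.2$, concavity therefore gives $A_1<0.18<2V^2-1$.

For $\delta\ge0.2$, the function $A_1$ is decreasing and $\delta V$ is increasing. The following values then show that $A_1\le2V\sqrt{A_0}$ on each interval, completing the proof of (20).

| $[\delta_1,\delta_2]$ | $[0.2,0.3]$ | $[0.3,0.35]$ | $[0.35,0.415]$ |
|---|---|---|---|
| $A_1(\delta_1)$ is at most | 0.156 | 0.125 | 0.094 |
| $2\delta_1(1-\delta_1)\sqrt{A_0(\delta_2)}/\delta_2$ is at least | 0.163 | 0.182 | 0.105 |

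Now drop the flatness assumption. If $q_1\le\frac12$, then

$$\frac{\partial F}{\partial z_2}=\frac{q_2}{z_2^2}\Big(\log(1-z_2)-\frac{2q_1}{z_1}\log(1-z_1z_2)\Big)\le0,$$

because $\log(1-z_1z_2)\ge z_1\log(1-z_2)$. So when one mean is at most $\frac12$, the other index can be made flat without changing either mean. Up to symmetry, there are three cases.

- *Both means are at most $\frac12$.* Make both indices flat. Then $F=h(q_1)+h(q_2)\le2\log2-(1-2q_1)(1-2q_2)$.

- *$q_1\le\frac12\le q_2$.* Make index 2 flat and apply (20).

- *Both means are at least $\frac12$.* Slide until one index is flat or one mean equals $\frac12$. In the latter event, make the other index flat. Now (20) gives $F\le2\log2$, which suffices unless both original means exceed $1/\sqrt2$.

In this last situation, (18) and concavity give $\sqrt2\,\varphi(b_1+b_2)\ge\varphi(b_1)+\varphi(b_2)$. Since $\sqrt2\,Q\ge\max\{q_1,q_2\}$, we obtain

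$$F\le2h(Q)\le2\log2-(2q_1q_2-1)^2\le2\log2-(2q_1^2-1)(2q_2^2-1).$$

**Step 4: The case $\kappa\ge3$.** By sliding, we may assume the situation of Step 2. Put $m=\kappa-1$, $v=V^{1/m}$ and $D(v)=\log2-h(v)$.

If $v\le\frac58$, then (B) applies with $\lambda=\kappa$, and so $F\le\kappa\log2$. The hypothesis of (B) is checked directly for $\kappa=3$, and follows from $\kappa(5/8)^{m}\le1$ for $\kappa\ge4$.

Assume now that $v\ge\frac58$. The function $x\mapsto h(\max\{e^{-x},\frac12\})$ is concave, so $\sum_{a\ge2}h(q_a)\le mh(v)$. It remains to prove

$$\Phi_\kappa-\log2\le mD(v). \tag{22}$$

For fixed $(q,z)$, the left side is convex in $v$ by (A).

*The range $V\le0.6$.* Pinsker's inequality gives $D(v)\ge v-\frac58$. By convexity, it is enough to check $\Phi_\kappa-\log2\le m(v-\frac58)$ at the two ends of the range. The end $v=\frac58$ was covered above.

At $V=0.6$, fact (B) applies with $\lambda=1.943$, and $C(0.6)<0.282$. Hence

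$$\Phi_\kappa-\log2\le0.282\,(m-0.943).$$

For $m=2$, this is less than $0.299<2(\sqrt{0.6}-\frac58)$. For $m\ge3$, it is at most $\frac38m-0.511\le m(v-\frac58)$.

*The range $V\ge0.6$.* Here $x=-\log v\le0.26$. By (18), the derivative of $\log h(e^{-x})$ with respect to $\log x$ is at least $\log2-x>\frac13$. It follows that $\frac m{m+1}h(V^{1/m})$ is nonincreasing in $m\ge2$. Since $\Phi_\kappa/\kappa$ is also nonincreasing, it suffices to treat $\kappa=3$. In that case, (A) and (C) give

$$\Phi_3\le3C(V)+\rho(\delta). \tag{23}$$

For $0.6\le V\le0.8$, we again use convexity. The left side of (22) is at most $0.299$ at $V=0.6$, and at most $0.644$ at $V=0.8$ by (23). The tangent to the convex function $2D(v)$ at $v=0.82$ exceeds $0.305$ and $0.669$ at these two points. This proves (22) between them.

For $V\ge0.8$, write $g=g(V)$. The ratio $\rho/g$ increases with $\delta$, so $\rho\le0.081g$. By (18), $2h(\sqrt V)\le1.238\sqrt V\,g$. In view of (23) and (A), the bound (22) follows from

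$$0.375\,g(V)+1.238\sqrt V\le1.419.$$

Bounding each term by its larger endpoint value, the left side is below $1.41$ on $[0.8,0.9]$ and below $1.38$ on $[0.9,1]$. ∎

### 3.4. Proof of Theorem 2

We add the defectives one at a time and telescope, in the spirit of the area theorems of coding theory [19]. Let $x_1,\dots,x_p$ be a uniformly random ordering of the items. In this subsection, $Y_k=Y(\{x_1,\dots,x_k\})$ and $q_{kt}=\mathbb P[Y_{kt}=0]$.

The event $x_k\in\mathcal L_k$ has probability $\gamma_k$. It would have probability $L_k/p$ if $x_k$ and $Y_k$ were independent. By data processing,

$$I(x_k;Y_k)\ge\gamma_k\log\frac p{L_k}-\log2. \tag{24}$$

The vector $Y_k$ is a function of $(Y_{k-1},x_k)$, and $I(x_k;Y_{k-1})\le\log\frac p{p-k+1}\le\log2$. Hence

$$I(x_k;Y_k)\le H(Y_k)-H(Y_{k-1})+H(Y_{k-1}|Y_k,x_k)+\log2. \tag{25}$$

Given $Y_k$ and $x_k$, the $t$-th entry of $Y_{k-1}$ is known unless $x_k\in T_t$. Let $u=\mathbb P[Y_{k-1,t}=0\,|\,x_k\in T_t]$. Then $u\ge q_{k-1,t}$ and $\mathbb P[x_k\in T_t]\,u=q_{k-1,t}-q_{kt}$. Since $g$ is decreasing, test $t$ contributes to $H(Y_{k-1}|Y_k,x_k)$ at most

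$$\mathbb P[x_k\in T_t]\,h(u)\le\int_{q_{kt}}^{q_{k-1,t}}g(z)\,dz.$$

It contributes at most $h(q_{Kt})\le\int_0^{q_{Kt}}g(z)\,dz$ to $H(Y_K)$. When (25) is summed over $k\le K$, each test thus contributes at most

$$\int_0^1\frac{h(z)}z\,dz=\frac{\pi^2}6.$$

Together with (24), this gives (4). ∎

### 3.5. Proof of Theorem 3

We use the following form of [3, Lemma 1]. Fix $\eta>0$, and suppose that there are $\bar k(1+o(1))$ defectives among $N$ items, with $\bar k=o(N)$ known. Then an i.i.d. Bernoulli design with $(1+\eta)\bar k\log_2\frac N{\bar k}$ tests admits a decoder that makes at most $\eta\bar k$ errors of each type, with probability tending to one.

Let $\beta_j=1-\alpha_j+\epsilon<1$ for a small $\epsilon>0$. Take disjoint classes of $\beta_2p$ and $(\beta_1-\beta_2)p$ items, ignoring rounding. Since $k\to\infty$, the number of defectives in each nonempty class is concentrated around its mean. Test the classes separately, using $\bar k=\beta_2\kappa k$ for the first and $\bar k=(\beta_1-\beta_2)k$ for the second. Include $(\kappa-1)\beta_2k$ dummy items in the first class.

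With $\kappa k$ defectives, decode only the first class. With $k$ defectives, declare the dummies defective, update the outcomes accordingly, and decode both classes. The cited result applies in each case, because Bernoulli designs are invariant under permutations of the items.

For $\eta$ small compared with $\epsilon/\kappa$, the outputs fit in a list of size $L$ and meet both requirements. The number of tests is

$$(1+\eta+o(1))\big(\beta_1+(\kappa-1)\beta_2\big)k\log_2\frac pk.$$

Letting $\epsilon,\eta\to0$ slowly gives (5). ∎

### 3.6. Proof of Theorem 4

The lower bound follows from (4) with $K=k_1$ and $L_k=p$ for $k<k_0$. Indeed, $\sum_{k=k_0}^{k_1}M/k\ge M\log\frac{k_1}{k_0}$, and $k_1=o(M)$.

For the upper bound, we use the COMP decoder, which lists every item that is in no negative test. As in [20], we control the number of tests per item. Fix $\eta>0$ and a small $\epsilon>0$, and let $w=(1+\eta)6M/\pi^2$. For each integer $j$ with $\epsilon w/k_1\le j\le w/(\epsilon k_0)$, create $\lceil w/j\rceil+1$ tests. Place each item in one of them, uniformly and independently. The total number of tests is $(1+o(1))\,w\log\frac{k_1}{k_0}$.

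With $k$ defectives, a non-defective item falls in a positive test of the $j$-th family with probability at most $1-e^{-jk/w}$, independently over $j$. It is therefore listed with probability at most $e^{-\Lambda}$, where

$$\Lambda=\sum_j\log\frac1{1-e^{-jk/w}}\ge\frac wk\int_{\epsilon+k_1/w}^{1/\epsilon}\log\frac1{1-e^{-x}}\,dx.$$

The integral over $(0,\infty)$ equals $\pi^2/6$. Hence $\Lambda\ge(1+\eta/2)M/k$ for small $\epsilon$ and large $p$.

The expected number of listed non-defectives is thus $o(L_k)$, uniformly over $k_0\le k\le k_1$. Every defective is listed, and $k\le L_k/2$. By Markov's inequality, the list has size at most $L_k$ with probability tending to one, and it can then be padded. Letting $\eta\to0$ slowly gives (6). ∎

## 4. CONCLUSION

The bound (2) can be met at one number of defectives, but in general a non-adaptive design cannot meet it at several. We found the exact first-order cost for short lists at two sizes with an integer ratio, and for a family of long lists over a growing range of sizes.

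Our proof of Theorem 1 does not cover non-integer ratios, and it does not give the optimal cost for three or more sizes. Both cases would follow if, for short lists, the constant $\pi^2/6$ in (4) could be replaced asymptotically by $\log2$. We leave this question open, along with the noisy versions of both problems.
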